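\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sD}{\mathcal{D}}
\newcommand{\sZ}{\mathcal{Z}}
\newcommand{\hD}{\hat\Delta}
\newcommand{\hV}{\hat V}
\newcommand{\ve}{\varepsilon}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\pr}[1]{\left(#1\right)}
\newcommand{\br}[1]{\left[#1\right]}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}

\title{Parameter-Free Efron-Stein Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kuzborskij and Szepesv\'ari bounded the deviation $\Delta$ of a function of independent random variables in terms of a semi-empirical Efron-Stein variance proxy $V$, to which a free parameter or an expectation has to be added. We ask whether $V$ suffices by itself, and whether even its one-sample Monte Carlo estimate $\hV$ does. For general martingales, bounds of this kind are ruled out by the law of the iterated logarithm. Here both answers are positive. First, $\E\exp(\Delta^2/2V)\le 3$ for every square-integrable function, and we find the critical exponent. Consequently, the free parameter and the logarithmic term can be removed from the Efron-Stein PAC-Bayesian inequalities. Second, for every measurable $f$ and two independent samples, $(f(S)-f(S'))/\sqrt{\hV}$ has a universal subgaussian tail. This extends Efron's bound for self-normalized symmetric sums to arbitrary statistics. The best exponent in this tail lies between $1/6$ and $2/9$, whereas it is exactly $1/4$ when the scale is fixed in advance.
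\end{abstract}

\section{Introduction}
Let $S=(X_1,\dots,X_n)$ have independent coordinates, and let $f$ be a real function of $S$. We study the deviations
\[
\Delta=f(S)-\E[f(S)]\qquad\text{and}\qquad \hD=f(S)-f(S'),
\]
where $S'=(X_1',\dots,X_n')$ is an independent copy of $S$. One can pass from $S'$ to $S$ one coordinate at a time, along the \emph{hybrid path} $Z_k=(X_1,\dots,X_k,X'_{k+1},\dots,X'_n)$, and record
\[
\hV=\sum_{k=1}^n\big(f(Z_k)-f(Z_{k-1})\big)^2 .
\]
The Efron-Stein inequality \citep{ES81,Ste86} says that $\E[\hD^2]\le\E[\hV]$. Averaging its two sides over $S'$ alone, and writing $\sigma^2=\Var(f(S))$, gives
\begin{equation}\label{eq:V}
\E[\hD^2\mid S]=\Delta^2+\sigma^2,\qquad
\E[\hV\mid S]=V:=\sum_{k=1}^n\E\br{(f(S)-f(S^{(k)}))^2\,\middle|\,X_1,\dots,X_k},
\end{equation}
where $S^{(k)}$ is $S$ with $X_k'$ in place of $X_k$. The quantity $V$ is the \emph{semi-empirical variance proxy} of \citet{KS19}. They showed that $(\Delta,\sqrt V)$ is a \emph{canonical pair}, meaning that $\E\exp(\lambda\Delta-\lambda^2V/2)\le1$ for all $\lambda\in\R$. From this they derived a concentration inequality which, in the sharper form of \citet[Theorem 2]{KVGS21}, reads
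\begin{equation}\label{eq:old}
\P\pr{|\Delta|\le\sqrt{2(V+y)\pr{x+\tfrac12\ln(1+V/y)}}}\ge1-e^{-x},\qquad x\ge2,\ y>0 .
\end{equation}
The parameter $y$ is a guess of the size of $V$, made before seeing the data. A second inequality of theirs avoids the guess by using $V+\E[V]$, but $\E[V]$ may be unknown, or far larger than the typical value of $V$.

Such terms are a familiar feature of self-normalized martingale inequalities. These add a constant or a moment to the normalizer \citep{dlP04,BT19}, or pay an iterated logarithm relative to a reference scale \citep{How21}. In general this is unavoidable. By the law of the iterated logarithm, a simple random walk can be stopped at a bounded time so that, with probability close to one, it exceeds any given multiple of the square root of its quadratic variation. The stopped walk and this square root form a canonical pair, and both are functions of independent signs. So neither the canonical property nor independence alone explains how $y$ could be removed.

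The proxies $V$ and $\hV$, however, contain more information than the quadratic variation of the Doob martingale. This suggests the following question. \emph{Does the Efron-Stein inequality hold with high probability, up to a factor depending only on the confidence level, when the expectation over $S$ is dropped? Does it hold when both expectations are dropped?}

\subsection{Our Contribution}
\paragraph{Semi-Empirical Inequalities.}
Theorem~\ref{thm:semi} states that every square-integrable $f$ satisfies
\begin{equation}\label{eq:new}
\E\br{\exp\pr{\frac{\Delta^2}{2V}}}\le3,\qquad\text{and hence}\qquad
\P\pr{|\Delta|\le\sqrt{2V(x+\ln3)}}\ge1-e^{-x}.
\end{equation}
This radius is smaller than the one in \eqref{eq:old} for every $y$, even the best $y$ in hindsight. Indeed, for $x\ge2$ and $u=y/V$,
\begin{equation}\label{eq:compare}
(1+u)\pr{x+\tfrac12\ln(1+1/u)}\ge x+2u+\tfrac12\ln(1/u)\ge x+\tfrac12+\ln2>x+\ln3 .
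\end{equation}
The reason behind \eqref{eq:new} is that $V$ rarely underestimates the variance, however heavy the tails of $f(S)$ are:
\begin{equation}\label{eq:lower}
\P\pr{\sigma\le\big(\sqrt2+\sqrt{9x/8}\big)\sqrt V}\ge1-e^{-x},\qquad x>0 .
\end{equation}
Theorem~\ref{thm:sharp} answers the first question with the sharp exponent. The moments $\E\exp(c(\Delta^2+\sigma^2)/V)$ are uniformly bounded when $c<c_*$ and are not when $c>c_*$, for an explicit $c_*\approx0.896$.

\paragraph{Empirical Inequalities.}
The proxy $\hV$ involves no expectation and is computed from $n+1$ evaluations of $f$. For \emph{every measurable} $f$ we prove (Theorems~\ref{thm:can} and~\ref{thm:emp}) that
\begin{equation}\label{eq:introemp}
\E\br{e^{\lambda\hD-\lambda^2\hV}}\le1\quad(\lambda\in\R),\qquad
\P\pr{|\hD|>t\sqrt{\hV}}\le4t^4e^{-t^2/6}\quad(t\ge1).
\end{equation}
This answers the second question. When $f$ is a sum, the increments along the path are independent and symmetric, and the tail is at most $2e^{-t^2/2}$ \citep{Efr69}. For general $f$, the first inequality gives $\P(\hD\ge u,\hV\le v)\le e^{-u^2/4v}$ for $u,v>0$, and the exponent $1/4$ is optimal. In the second inequality, $1/6$ cannot be replaced by anything larger than $2/9$. Thus for $\hV$, not knowing the scale has a price in the exponent. We do not determine the exact exponent within $[1/6,2/9]$, and the prefactor $4t^4$ is not optimized.

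\paragraph{PAC-Bayesian Inequalities.}
Consider a class $\{f_\theta:\theta\in\Theta\}$ and a prior $p^0$. Theorem~\ref{thm:pb} shows that with probability at least $1-e^{-x}$, simultaneously for all posteriors $p$,
\[
\int|\Delta_\theta|\diff p\le\sqrt{2\int V_\theta\diff p\;\big(\KL(p\,\|\,p^0)+x+\ln3\big)} .
\]
By \eqref{eq:compare}, this improves the $y$-dependent bound of \citet[Theorem 3]{KS19} for every $y$. There is a similar bound with $\hD_\theta$ and $\hV_\theta$.

\subsection{Applications}\label{sec:app}
\paragraph{Weighted importance sampling.}
Let $X_k=(W_k,R_k)\in(0,\infty)\times[0,1]$, let $n\ge2$, and put $\hat v=\sum_kW_kR_k/\sum_kW_k$. Write $\tilde W_k=W_k/\sum_jW_j$ and $\tilde U_k=W_k'/(W_k'+\sum_{j\ne k}W_j)$. With probability at least $1-e^{-x}$,
\begin{equation}\label{eq:wis}
|\hat v-\E[\hat v]|^2\le2(x+\ln3)\sum_{k=1}^n\E\br{\max\{\tilde W_k,\tilde U_k\}^2\,\middle|\,W_1,\dots,W_k}.
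\end{equation}
The weights need not have any moments, and there is nothing to tune. This can replace the concentration step in the off-policy bounds of \citet{KS19} and \citet{KVGS21}. The bias of $\hat v$ must still be treated separately.

\paragraph{Vector-valued statistics.}
Let $f$ be square integrable with values in a separable Hilbert space, and define $V$ with squared norms. Since \eqref{eq:new} has no reference scale, it can be applied to a random projection of $f$. This gives the dimension-free bound
\begin{equation}\label{eq:hilbert}
\E\br{\exp\big(\|\Delta\|^2/2V\big)}\le10 .
\end{equation}

\paragraph{Comparing two samples.}
Suppose that a statistic $f$ is evaluated on two independent samples of size $n$. Rejecting the hypothesis that they have the same product law when $|\hD|>t\sqrt{\hV}$ gives a test of level at most $4t^4e^{-t^2/6}$. The test is conservative, but it needs no knowledge of $f$, and it costs $n+1$ evaluations however small the level is.

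\subsection{Proof Ideas}
For the semi-empirical bounds we follow two processes as the coordinates are revealed: the conditional mean of $f(S)$ and its conditional standard deviation. The proxy $V$ controls the fluctuations of both. The second process must travel from $\sigma$ to $0$, which is unlikely unless $V$ is of order $\sigma^2$ at least. This strengthens the canonical inequality by a factor that decays exponentially in $|\lambda|\sigma$. The method of mixtures \citep{dlP04} can then be run with the scale-invariant measure $\mathrm d\lambda/\lambda$.

The increments along the hybrid path are not martingale differences. We treat each step as a tilted resampling operator and show that it is a contraction on $L^2$. A union bound over all scales would still diverge. To make it summable, we begin to watch a scale only when the conditional probability that $f(S)$ ends at that scale crosses a threshold. Each scale then costs in proportion to its probability.

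\subsection{Additional Related Work}
The exponential Efron-Stein inequality of \citet{BLM03} requires exponential moments of a variance proxy. The empirical bounds of \citet{MP18} for nonlinear functions require bounded first and second differences. \citet{CQRZ26} remove the regularizer from a self-normalized martingale inequality under a smoothness condition on the covariates. Our constants in the semi-empirical case use a scalar inequality of \citet{BT19}, which refines \citet{Del09}. For sums one has $V\ge\sigma^2$ surely, so there \eqref{eq:new} is known up to constants. Its content lies in nonlinear $f$.

Squared increments along a hybrid path underlie the winding stairs estimator in sensitivity analysis \citep{JRD94}. Obtaining Gaussian bounds from norms of exponentially tilted operators goes back at least to \citet{Dav87}. The closest work on $\hV$ that we know of is by \citet{BV26}, who prove $\E[\hD^2]\le\E[\hV]$ when the pairs $(X_k,X_k')$ are independent and merely exchangeable. In that generality subgaussian tails fail (Appendix~\ref{app:exch}). So \eqref{eq:introemp} cannot be proved by conditioning on the unordered pairs, as one does for sums.

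\paragraph{Organization.}
Sections~\ref{sec:semi} and~\ref{sec:emp} treat $V$ and $\hV$, and Section~\ref{sec:pb} gives the PAC-Bayesian bounds. The lemmas and Theorem~\ref{thm:sharp} are proved in Appendices~\ref{app:semi} and~\ref{app:emp}, the applications in Appendix~\ref{app:app}, and the lower bounds for $\hV$ in Appendix~\ref{app:low}.

\section{Preliminaries}
The law of $S$ is a product measure $\sD$ on $\sZ=\sZ_1\times\dots\times\sZ_n$, and $f:\sZ\to\R$ is measurable. We write $\E_k$ and $\Var_k$ for conditioning on $X_1,\dots,X_k$, and $V_k$ for the $k$th term of $V$ in \eqref{eq:V}. Along the hybrid path we put $F_k=f(Z_k)$, so that $\hD=F_n-F_0$. Exchanging $S$ with $S'$ and reversing the order of the coordinates produces the same path run backwards. We call this \emph{reversal}. We use the conventions $0/0=0$ and $a/0=\infty$ for $a>0$.

Call $\beta>0$ \emph{admissible} if $e^{z-\beta z^2}\le1+z+\beta z^2$ for all $z\in\R$. The value $\beta=9/32$ is admissible \citep[inequality (A.4) with $a=9/16$]{BT19}. If $\beta$ is admissible and $\zeta_k$ are square-integrable martingale differences, then $\E_{k-1}e^{\zeta_k-\beta\zeta_k^2}\le e^{\beta\E_{k-1}\zeta_k^2}$, and so
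\begin{equation}\label{eq:BT}
\E\exp\Big(\sum_k\zeta_k-\beta\sum_k\big(\zeta_k^2+\E_{k-1}\zeta_k^2\big)\Big)\le1 .
\end{equation}

\section{Semi-Empirical Concentration Inequalities}\label{sec:semi}
In this section $f(S)$ is square integrable.

\begin{theorem}\label{thm:semi}
We have $\E\exp(\Delta^2/2V)\le3$. In addition, \eqref{eq:lower} holds for every $x>0$.
\end{theorem}

\begin{theorem}\label{thm:sharp}
Let
\[
c_*=\inf_{u>0,\ u\ne1}\frac{(u+1)(u\ln u-u+1)}{(u-1)^2}\approx0.896 .
\]
For $c<c_*$, the supremum of $\E\exp(c(\Delta^2+\sigma^2)/V)$ over all $n$, $\sD$ and $f$ is finite. For $c>c_*$, even the supremum of $\E\exp(c\Delta^2/V)$ is infinite.
\end{theorem}

Both theorems rest on the following strengthening of the canonical property. Let $D_k=\E_kf(S)-\E_{k-1}f(S)$ and $Q=\sum_k(D_k^2+\E_{k-1}D_k^2)$, so that $\E[Q]=2\sigma^2$.

\begin{lemma}\label{lem:key}
We have $Q\le V$. If $\beta$ is admissible, then for all $\lambda\in\R$ and $\eta,\ve>0$,
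\begin{equation}\label{eq:key}
\E\exp\pr{\lambda\Delta+\eta\Big(\sigma-\ve-\frac V{2\ve}\Big)-\beta(\lambda^2+\eta^2)V}\le1 .
\end{equation}
\end{lemma}

Taking $\ve=\kappa/\eta$ with $\kappa>0$ turns \eqref{eq:key} into
\begin{equation}\label{eq:key2}
\E\exp\pr{\lambda\Delta+\eta\sigma-\Big(\beta\lambda^2+\big(\beta+\tfrac1{2\kappa}\big)\eta^2\Big)V}\le e^\kappa .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:semi}}
The case $\sigma=0$ is trivial, so rescale to $\sigma=1$. Take $\beta=9/32$.

Given $x>0$, define $v$ by $\sqrt{2v}+\sqrt{4\beta xv}=1$. Use \eqref{eq:key} with $\lambda=0$, $\ve=\sqrt{v/2}$ and $\eta=\sqrt{x/(\beta v)}$. On $\{V\le v\}$ the exponent is at least $\eta(1-\sqrt{2v})-\beta\eta^2v=x$. Hence $\P(V\le v)\le e^{-x}$, which gives \eqref{eq:lower}. In particular $V>0$ almost surely.

For $\lambda>0$ define
\[
G(\lambda)=\E\br{(\cosh(\lambda\Delta)-1)\,e^{-3\lambda^2V/8}} .
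\]
By \eqref{eq:BT} with $\zeta_k=\pm\lambda D_k$, we have $\E[\cosh(\lambda\Delta)e^{-\beta\lambda^2Q}]\le1$. Since $\beta Q\le3V/8$,
\[
G(\lambda)\le1-\E\big[e^{-\beta\lambda^2Q}\big]\le\min\{1,\,9\lambda^2/16\}.
\]
Next, apply \eqref{eq:key2} to $\pm\lambda$ with $\eta=\lambda/3$ and $\kappa=8/9$. The coefficient of $V$ is $(\frac9{32}+\frac3{32})\lambda^2=\frac38\lambda^2$, so $G(\lambda)\le e^{8/9-\lambda/3}$. Use these three bounds on $(0,\frac43]$, $(\frac43,\frac83]$ and $(\frac83,\infty)$, with $1/\lambda\le3/8$ on the last interval, to get
\begin{equation}\label{eq:mix}
\int_0^\infty G(\lambda)\frac{\mathrm d\lambda}\lambda\le\frac12+\ln2+\frac98<2.32 .
\end{equation}
Put $T=\Delta^2/2V$. Expanding $\cosh$ and using $\int_0^\infty\lambda^{2j-1}e^{-a\lambda^2}\diff\lambda=(j-1)!/(2a^j)$ gives
\[
\int_0^\infty(\cosh(\lambda\Delta)-1)\,e^{-3\lambda^2V/8}\,\frac{\mathrm d\lambda}\lambda=\sum_{j\ge1}\frac{T^j}{\alpha_j\,j!},
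\qquad \alpha_j=2j\binom{2j}j\Big(\frac3{16}\Big)^j .
\]
The ratio $\alpha_{j+1}/\alpha_j=3(2j+1)/(8j)$ exceeds one only for $j=1$, so $\alpha_j\le\alpha_2=27/32$. By Tonelli's theorem and \eqref{eq:mix}, $\E[e^T-1]\le\frac{27}{32}\cdot2.32<2$. \qed

\section{Empirical Concentration Inequalities}\label{sec:emp}
In this section no integrability is assumed.

\begin{theorem}\label{thm:can}
For all $\lambda\in\R$, $\E\exp(\lambda\hD-\lambda^2\hV)\le1$. That is, $(\hD,\sqrt{2\hV})$ is a canonical pair. For every $c\in(0,1)$, the supremum of $\E\exp(\hD-c\hV)$ over all $n$, $\sD$ and $f$ is infinite.
\end{theorem}

\begin{theorem}\label{thm:emp}
Let $\Psi(t)$ be the supremum of $\P(|\hD|>t\sqrt{\hV})$ over all $n$, $\sD$ and $f$. Then
\[
\Psi(t)\le4t^4e^{-t^2/6}\quad(t\ge1),\qquad\text{and}\qquad\liminf_{t\to\infty}\frac{\ln\Psi(t)}{t^2}\ge-\frac29 .
\]
In addition, $\E\exp(\hD^2/8\hV)\le e^{10}$ for every $f$.
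\end{theorem}

The inequality in Theorem~\ref{thm:can} is the case $A=\sZ$ of the next lemma.

\begin{lemma}\label{lem:op}
For measurable $A\subseteq\sZ$ and $\lambda\in\R$, we have $\E\big[\ind{S\in A}\,e^{\lambda\hD-\lambda^2\hV}\big]\le\sqrt{\sD(A)}$.
\end{lemma}

Square roots of probabilities cannot be summed over many disjoint sets. The following lemma makes the bound linear in $\sD(A)$ by discarding an initial part of the path.

\begin{lemma}\label{lem:loc}
Fix a measurable $A\subseteq\sZ$ and $\delta\in(0,1)$. Let $\rho_k=\E_k\ind{S\in A}$, let $\tau$ be the first $k\ge0$ with $\rho_k\ge\delta$, and put $\nu=\max\{\tau-1,0\}$. Then $\tau\le n$ on $\{S\in A\}$, and for all $\lambda\in\R$,
\begin{align}
\P\big(S\in A,\ \tau\ge1,\ \{Z_0,Z_\nu\}\cap A\ne\emptyset\big)&\le2\delta\,\sD(A),\label{eq:loc1}\\
\E\br{\ind{S\in A}\,e^{\lambda(F_n-F_\nu)-\lambda^2\hV}}&\le e^{1/4}\delta^{-1/2}\,\sD(A).\label{eq:loc2}
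\end{align}
\end{lemma}

\subsection{Proof of the Upper Bounds in Theorem~\ref{thm:emp}}
The function $4t^4e^{-t^2/6}$ is log-concave and exceeds one at $t=1$ and at $t=7$, so assume $t\ge7$. Let $\mu$ be the law of $f(S)$, and set
\[
\delta=e^{-t^2/6},\qquad\ve=1/(4t^2),\qquad L=\lceil t^2/4\rceil .
\]

\paragraph{A family of sets with small overlap.}
Build a binary tree of open intervals with root $\R$ at depth $0$. In each node $J$ choose a median $q_J\in J$, so that both components of $J\setminus\{q_J\}$ have mass at most $\mu(J)/2$. These components are the children of $J$. The nodes at depth $\ell$ are disjoint, and each has mass at most $2^{-\ell}$. For $J$ of depth less than $L$ and $j\in\mathbb Z$, let
\[
r_j=e^{j/t},\qquad I_{J,j}=\{y\in J:\ \ve r_j<|y-q_J|\le3r_j\}.
\]
A point lies in at most $L$ such nodes and, for each node, in at most $t\ln(3/\ve)+1$ of the sets $I_{J,j}$. For $t\ge7$ we have $t\ln(12t^2)+1\le t^2$ and $L\le0.28\,t^2$. Therefore
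\begin{equation}\label{eq:overlap}
\sum_{J,j}\mu(I_{J,j})\le0.28\,t^4 .
\end{equation}

\paragraph{Covering the bad event.}
Suppose that $D:=|\hD|>t\sqrt{\hV}$, and let
\[
H=\big[\min\{F_0,F_n\}-D,\ \max\{F_0,F_n\}+D\big].
\]
Since $F_0$ and $F_n$ are independent, they lie in a common node of depth $L$ with probability at most $2^{-L}\le\delta$. If they do not, descending the tree finds a node $J$ of depth less than $L$ with $q_J\in H\subseteq J$. It thus suffices to bound the probabilities of the events
\[
E_{J,j}=\big\{D>t\sqrt{\hV},\ \ q_J\in H\subseteq J,\ \ r_{j-1}<D\le r_j\big\}.
\]
Fix $J$ and $j$, and write $I=I_{J,j}$ and $r=r_j$. On $E_{J,j}$ the interval $H$ has length at most $3r$, so
\begin{equation}\label{eq:near}
\text{every point of $H\setminus I$ is within $\ve r$ of $q_J$.}
\end{equation}
Since $D>2\ve r$, at least one of $F_0$ and $F_n$ belongs to $I$.

\paragraph{One scale.}
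Apply Lemma~\ref{lem:loc} to $A=f^{-1}(I)$. We claim that on $E_{J,j}\cap\{F_n\in I\}$, outside the event in \eqref{eq:loc1},
\[
|F_n-F_\nu|\ge D-2\ve r .
\]
This is clear if $\tau=0$. Otherwise $F_0,F_\nu\notin I$. If $F_\nu\notin H$, then $|F_n-F_\nu|>D$. If $F_\nu\in H$, then $|F_\nu-F_0|\le2\ve r$ by \eqref{eq:near}. The claim follows.

Take $\lambda=t^2/(2r)$. Since $\hV<D^2/t^2$ and $0\le1-D/r\le1/t$, the claim gives
\[
\lambda|F_n-F_\nu|-\lambda^2\hV\ge\frac{t^2}4\Big(1-\big(1-\tfrac Dr\big)^2\Big)-\ve t^2\ge\frac{t^2}4-\frac12 .
\]
Now use \eqref{eq:loc1}, and Markov's inequality with \eqref{eq:loc2} for $\pm\lambda$:
\[
\P(E_{J,j}\cap\{F_n\in I\})\le\big(2\delta+2e^{3/4}\delta^{-1/2}e^{-t^2/4}\big)\mu(I)\le6.25\,\delta\mu(I).
\]
By reversal, the same bound holds with $F_0$ in place of $F_n$. Summing with \eqref{eq:overlap},
\[
\P\big(|\hD|>t\sqrt{\hV}\big)\le\delta+12.5\cdot0.28\,t^4\delta\le4t^4\delta .
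\]
Finally, $\E\exp(\hD^2/8\hV)\le e^{1/8}+\frac12\int_0^\infty s^2e^{-s/24}\diff s=e^{1/8}+24^3<e^{10}$. \qed

\section{PAC-Bayesian Bounds}\label{sec:pb}
Let $f_\theta(s)$ be jointly measurable in $(\theta,s)\in\Theta\times\sZ$. A subscript $\theta$ marks the quantities defined from $f_\theta$.

\begin{theorem}\label{thm:pb}
Fix a probability measure $p^0$ on $\Theta$ and $x>0$. Each of the following holds with probability at least $1-e^{-x}$, simultaneously for all $p$ with $\KL(p\,\|\,p^0)<\infty$:
\begin{align*}
\Big(\int|\Delta_\theta|\diff p\Big)^2&\le2\int V_\theta\diff p\;\big(\KL(p\,\|\,p^0)+x+\ln3\big),\\
\Big(\int|\hD_\theta|\diff p\Big)^2&\le8\int\hV_\theta\diff p\;\big(\KL(p\,\|\,p^0)+x+10\big).
\end{align*}
The first inequality assumes that each $f_\theta(S)$ is square integrable. In the second, $p$ may depend on both $S$ and $S'$.
\end{theorem}

\begin{proof}
We use the standard change of measure. Let $T_\theta=\Delta_\theta^2/2V_\theta$. By Theorem~\ref{thm:semi}, Tonelli's theorem and Markov's inequality, $\int e^{T_\theta}\diff p^0\le3e^x$ with probability at least $1-e^{-x}$. On this event, the inequality $\int T_\theta\diff p\le\KL(p\,\|\,p^0)+\ln\int e^{T_\theta}\diff p^0$ of \citet{DV75} bounds $\int T_\theta\diff p$ for all $p$. By Cauchy-Schwarz, $(\int|\Delta_\theta|\diff p)^2\le\int2V_\theta\diff p\int T_\theta\diff p$. The second inequality follows in the same way from Theorem~\ref{thm:emp}.
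\end{proof}

\appendix

\section{Proofs for semi-empirical concentration inequalities}\label{app:semi}
\begin{proof}[Proof of Lemma~\ref{lem:key}]
Define
\[
m_k=\E_kf(S),\qquad s_k=\sqrt{\Var_kf(S)},\qquad r_k=\sqrt{\ve^2+s_k^2},\qquad Y_k=(m_k,r_k)\in\R^2 .
\]
Let $\xi_k=Y_k-\E_{k-1}Y_k$ and $w_k=\E_{k-1}|\xi_k|^2$. A prime marks the same quantity computed with $X_k'$ in place of $X_k$.

Given $X_1,\dots,X_k,X_k'$, the difference $f(S)-f(S^{(k)})$ has mean $m_k-m_k'$. By the triangle inequality in $L^2$, its standard deviation is at least $|s_k-s_k'|\ge|r_k-r_k'|$. Its second moment is therefore at least $|Y_k-Y_k'|^2$. Averaging over $X_k'$ gives
\begin{equation}\label{eq:Vk}
V_k\ge\E_k|Y_k-Y_k'|^2=|\xi_k|^2+w_k .
\end{equation}
The first coordinate of $\xi_k$ is $D_k$, so $Q\le V$.

By the law of total variance,
\[
r_{k-1}^2=\E_{k-1}r_k^2+\Var_{k-1}m_k=(\E_{k-1}r_k)^2+w_k .
\]
Both $r_{k-1}$ and $\E_{k-1}r_k$ are at least $\ve$, so $r_{k-1}-\E_{k-1}r_k\le w_k/2\ve\le V_k/2\ve$. Put $\zeta_k=\langle(\lambda,-\eta),\xi_k\rangle$. Since $r_0\ge\sigma$ and $r_n=\ve$,
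\[
\sum_k\zeta_k=\lambda\Delta+\eta\sum_k(\E_{k-1}r_k-r_k)\ge\lambda\Delta+\eta\Big(\sigma-\ve-\frac V{2\ve}\Big).
\]
By \eqref{eq:Vk}, $\zeta_k^2+\E_{k-1}\zeta_k^2\le(\lambda^2+\eta^2)V_k$. Now \eqref{eq:key} follows from \eqref{eq:BT}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Write $\ell(u)=u\ln u-u+1$. We first check that $\beta=1/(4c_*)$ is admissible. For $z\in\R$ and $u=e^{z-\beta z^2}$,
\[
u(z-\beta z^2)-u+1=\ell(u)\ge\frac{(u-1)^2}{4\beta(u+1)}\ge(u-1)z-\beta(u+1)z^2,
\]
which rearranges to $u\le1+z+\beta z^2$.

Let $0<c<c'<c_*$, and choose $\kappa$ with $\beta+1/(2\kappa)=1/(4c')$. Rescale to $\sigma=1$ and put $Y=(\Delta,1)$. By \eqref{eq:key2},
\begin{equation}\label{eq:plane}
\E\exp\big(\langle v,Y\rangle-|v|^2V/4c'\big)\le e^\kappa,\qquad v\in\R\times(0,\infty).
\end{equation}
For $t\ge1$ and integers $|j|\le t^3+1$, let $y_j=(\sinh(j/t),1)$ and $v_j=2c't^2y_j/|y_j|^2$. Note that $|y_j|=\cosh(j/t)$. If $|\Delta|\le\sinh(t^2)$, rounding $\Delta$ away from zero to the grid gives a $j$ with $|Y-y_j|\le|y_j|/t$. If also $|Y|^2\ge t^2V$, then
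\[
\langle v_j,Y\rangle-\frac{|v_j|^2V}{4c'}\ge c't^2\Big(1-\frac{|Y-y_j|^2}{|y_j|^2}\Big)\ge c'(t^2-1).
\]
A union bound with \eqref{eq:plane} and Chebyshev's inequality gives
\[
\P(\Delta^2+\sigma^2\ge t^2V)\le(2t^3+3)\,e^{\kappa-c'(t^2-1)}+\sinh^{-2}(t^2).
\]
Since $c<c'<2$, integrating this tail proves the first claim.

For the second claim, let $f(S)$ be the sum of $n$ Bernoulli variables with mean $N/n$. Then $V=(1-2N/n)f(S)+N\le f(S)+N$. Keep only the event $f(S)=\lfloor uN\rfloor$, let $n\to\infty$, and apply Stirling's formula to the Poisson limit. The supremum is at least
\[
\exp\Big(N\Big(c\,\frac{(u-1)^2}{u+1}-\ell(u)\Big)+o(N)\Big)\qquad\text{as }N\to\infty .
\]
If $c>c_*$, this is unbounded for a suitable $u$.
\end{proof}

\section{Proofs for empirical concentration inequalities}\label{app:emp}
\begin{proof}[Proof of Lemma~\ref{lem:op}]
For $z\in\sZ$, let $z^k$ be $z$ with its $k$th coordinate replaced by $X_k$, and let $d_k(z)=f(z^k)-f(z)$. Define $u_n(z)=\ind{z\in A}$ and
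\[
u_{k-1}(z)=\E\br{e^{\lambda d_k(z)-\lambda^2d_k(z)^2}\,u_k(z^k)} .
\]
Since $X_k$ is independent of $Z_0,\dots,Z_{k-1}$, the expectation in the lemma equals $\int u_0\diff\sD$. By Cauchy-Schwarz,
\[
u_{k-1}(z)^2\le\E\br{e^{2\lambda d_k(z)-2\lambda^2d_k(z)^2}}\;\E\br{u_k(z^k)^2}.
\]
The second factor does not depend on $z_k$. Fix the other coordinates and let $z_k$ be an independent copy of $X_k$. Then $d_k$ is symmetric, so the first factor averages to $\E[\cosh(2\lambda d_k)e^{-2\lambda^2d_k^2}]\le1$. Integrating over the other coordinates gives $\|u_{k-1}\|\le\|u_k\|$ in $L^2(\sD)$. Hence $\int u_0\diff\sD\le\|u_0\|\le\|u_n\|=\sqrt{\sD(A)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:loc}]
On $\{S\in A\}$ we have $\rho_n=1$, so $\tau\le n$. The time $\tau$ is a function of $S$, and $\P(Z_k\in A\mid S)=\rho_k<\delta$ for $k<\tau$. Conditioning on $S$ proves \eqref{eq:loc1}.

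Given $X_1,\dots,X_k$, the sequence $Z_k,\dots,Z_n$ is a hybrid path in the last $n-k$ coordinates. On $\{\tau=k\}$, Lemma~\ref{lem:op} therefore gives
\[
\E_k\Big[\ind{S\in A}\exp\Big(\lambda(F_n-F_k)-\lambda^2\sum_{i>k}(F_i-F_{i-1})^2\Big)\Big]\le\sqrt{\rho_k}\le\delta^{-1/2}\rho_k .
\]
The step from $\nu$ to $\tau$ contributes a factor of at most $e^{1/4}$, because $a-a^2\le1/4$. Earlier steps only decrease the exponent in \eqref{eq:loc2}. Since $\sum_k\E[\ind{\tau=k}\rho_k]=\sD(A)$, summing over $k$ proves \eqref{eq:loc2}.
\end{proof}

\section{Proofs for applications}\label{app:app}
\paragraph{Proof of \eqref{eq:wis}.}
We use the remove-one identity of \citet{KS19}. If $\bar R\in[0,1]$ is the weighted average without the $k$th pair, then
\[
f(S)-f(S^{(k)})=\tilde W_k(R_k-\bar R)-\tilde U_k(R_k'-\bar R)\le\tilde W_k(1-\bar R)+\tilde U_k\bar R\le\max\{\tilde W_k,\tilde U_k\}.
\]
The same bound holds for the opposite difference. Now apply \eqref{eq:new}. \qed

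\paragraph{Proof of \eqref{eq:hilbert}.}
Orthogonal projections do not increase $V$, so by Fatou's lemma we may assume that $f$ takes values in $\R^d$. Let $G$ be an independent standard Gaussian vector. The function $\langle G,f\rangle$ has proxy $V_G=G^\top\Gamma G$, where $\Gamma$ is a positive semidefinite matrix with trace $V$ that depends only on $S$. When $\Delta\ne0$, put $g=\langle G,\Delta\rangle/\|\Delta\|$, which is standard Gaussian given $S$. On $\{|g|\ge1\}$ we have $\E[V_G\mid S,g]\le g^2V$. For $a\ge0$ the map $v\mapsto e^{a/v}$ is convex and nonincreasing, so on this event
\[
\E\big[\exp(\langle G,\Delta\rangle^2/2V_G)\mid S,g\big]\ge\exp(\|\Delta\|^2/2V).
\]
When $\Delta=0$, both exponentials equal one. Applying Theorem~\ref{thm:semi} for each fixed $G$ gives $\E\exp(\|\Delta\|^2/2V)\le3/\P(|g|\ge1)<10$. \qed

\section{Other Proofs}\label{app:low}
\subsection{Registers and Ramps}
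A \emph{register} is the sum of several coordinates, each uniform on the same finite abelian group. Different registers use disjoint sets of coordinates. Step $k$ of the hybrid path adds $X_k-X_k'$ to one register, and these differences are uniform and independent of each other and of $S'$. So the registers start independent and uniform, and each step \emph{resets} one of them to a fresh uniform value. By assigning coordinates to registers, we can realize any fixed schedule that resets every register at least once.

Let $h\to\infty$ through the integers, and put $N=2h^3$. A \emph{word} $w$ consists of $N$ registers with values $\pm1$, and $\Sigma(w)$ is the ordinary sum of these values. A \emph{sweep} resets them one after another. By Stirling's formula, for fixed $a\in\R$ and a uniform word,
\begin{equation}\label{eq:stirling}
\P\big(\Sigma(w)=2\lfloor ah^2\rfloor\big)=e^{-a^2h+o(h)} .
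\end{equation}
Given reals $a_0,\dots,a_m$ with $a_i\ne a_{i-1}$, put $s_i=2\lfloor a_ih^2\rfloor$, $b_i=s_i-s_{i-1}$ and $B=\sum_{i=1}^mb_i^2$. The associated \emph{ramp} is the family of integer-valued functions
\[
\phi_0=0,\qquad\phi_i(w)=\sum_{l<i}b_l^2+b_i\big(\Sigma(w)-s_{i-1}\big)\quad(1\le i\le m),\qquad\phi_i=B\quad(i>m).
\]
For $0\le i\le m$, we have $\phi_i=\phi_{i+1}$ on $\{\Sigma=s_i\}$.

A \emph{clock} is a register with values in a cyclic group, identified with $\{0,1,\dots\}$. A \emph{run} of $w$ with clock $C$ repeats the following $m$ times: reset $C$, then sweep $w$. Let $N_i$ be the number of letters changed by sweep $i$. The run \emph{succeeds} if $\Sigma(w)$ equals $s_0$ at the start and $s_i$ after sweep $i$ for each $i$, and if
\[
4\sum_ib_i^2N_i\le2NB(1+1/h).
\]
Given the prescribed sums, $N_i$ has mean $\frac N2(1-s_{i-1}s_i/N^2)=\frac N2(1+O(h^{-2}))$. By Markov's inequality, the last condition then has probability at least $1/(2h)$ for large $h$. Thus
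\begin{equation}\label{eq:run}
\P(\text{success})=e^{-h\sum_{i=0}^ma_i^2+o(h)},\qquad\frac B{2N}=h\sum_{i=1}^m(a_i-a_{i-1})^2+o(h).
\end{equation}
Suppose the run succeeds and the clock shows $0,1,\dots,m$ in turn. Then the clock resets do not change $\phi_C(w)$. So $\phi_C(w)$ moves from $0$ to $B$, and its squared increments sum to at most $2NB(1+1/h)$.

\subsection{Optimality in Theorem~\ref{thm:can}}
Take $a_i=(-1)^i$ and a single run, with a clock in $\{0,\dots,m\}$. Let $f=\phi_C(w)/(4cN)$. By \eqref{eq:run}, with probability at least $e^{-(m+1)h+o(h)}$,
\[
\hD-c\hV\ge\frac B{8cN}\Big(1-\frac1h\Big)=\frac{mh}c+o(h).
\]
For $c<1$, choose $m$ with $m/c>m+1$ and let $h\to\infty$. On the same event, $\hD=u$ and $\hV\le v$ for constants with $u^2/v=4mh+o(h)$. So the exponent $1/4$ stated after \eqref{eq:introemp} is also optimal. \qed

\subsection{The Lower Bound in Theorem~\ref{thm:emp}}
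\paragraph{Stacking scales.}
Let $g$ be a function on a finite product space, with deviation $\hD_g$ and proxy $\hV_g$. Suppose that $\pi=\P(g(S)\ne0)\in(0,1/4]$, and let $q=\P\big(g(S')=0,\ |\hD_g|>t\hV_g^{1/2}\big)$. We claim that
\begin{equation}\label{eq:stack}
\Psi(t)\ge q/(16\pi).
\end{equation}
Concatenate $L=\lfloor1/(4\pi)\rfloor$ independent copies of the space. Let $f=\Lambda^jg(\text{copy }j)$, where $j$ is the first copy on which $g\ne0$, and let $f=0$ if there is none. Consider the event that copy $j$ realizes the event defining $q$, while $g$ vanishes on every other copy in both $S$ and $S'$. These $L$ events are disjoint, and each has probability at least $q(1-2L\pi)\ge q/2$.

On the $j$th event, $f=O(\Lambda^{j-1})$ while earlier copies are replaced, and $f$ is constant while later copies are replaced. Hence $\hD=\Lambda^j\hD_g$ and $\hV=\Lambda^{2j}(\hV_g+O(\Lambda^{-2}))$. The space is finite, so for large $\Lambda$ we have $|\hD|>t\sqrt{\hV}$ on all these events. Since $L\ge1/(8\pi)$, this proves \eqref{eq:stack}.

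\paragraph{The function $g$.}
We build a function that is rarely nonzero, but has many chances to climb two ramps and then stay at the top. Fix $\ve\in(0,1)$ and $m$ with $9\cdot4^{-m}<\ve$. Let $\phi$ and $\bar\phi$ be the ramps of
\[
a_i=\sqrt2\,(-1/2)^{m-i}\qquad\text{and}\qquad\bar a_i=(-1/2)^i,
\]
with parameters $s_i,B$ and $\bar s_i,\bar B$. Summing geometric series gives
\begin{equation}\label{eq:sums}
\sum_{i=0}^m(a_i^2+\bar a_i^2)\le4,\qquad\frac{B+\bar B}{2N}=9(1-4^{-m})h+o(h).
\end{equation}
Let $K=\lfloor e^{(1-\ve)h}\rfloor$, and let $M=2\max_{i,w}|\phi_i(w)|+1$, which is polynomial in $h$. We use words $\bar w,w_1,\dots,w_K$, clocks $C_1,\dots,C_K$ in $\{0,\dots,2m+1\}$, and one register $U\in\mathbb Z_M$. Write $[z]_M$ for the residue of $z$ modulo $M$ with the smallest absolute value. Call $j$ \emph{locked} if $C_j>m$ and $\Sigma(w_j)=s_m$. Define
\[
g=\begin{cases}
B+\bar\phi_{C_j-m}(\bar w),&\text{if $j$ is the smallest locked index},\\[2pt]
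\ind{\Sigma(\bar w)=\bar s_0}\;\big[U+\sum_{l=1}^K\phi_{C_l}(w_l)\big]_M,&\text{if no index is locked}.
\end{cases}
\]
By \eqref{eq:stirling}, $\pi\le e^{-h+o(h)}+Ke^{-2h+o(h)}=e^{-h+o(h)}$.

The schedule resets $U$ and then performs $K$ rounds. Round $j$ consists of a sweep of $\bar w$, a run of $w_j$ with clock $C_j$, a run of $\bar w$ with clock $C_j$, and a last reset of $C_j$.

\paragraph{The good events.}
Let $E_j$ be the event that all of the following hold.
\begin{enumerate}
\item The two runs of round $j$ succeed, for $(a_i)$ and $(\bar a_i)$ respectively, and $C_j$ shows $0,1,\dots,2m+1$ in turn.
\item $\Sigma(\bar w)\ne\bar s_0$ at all times up to the start of round $j$, and $\Sigma(w_l)\ne s_m$ at all times for every $l\ne j$.
\item During round $j$, $U+\sum_{l\ne j}\phi_{C_l}(w_l)\equiv0\pmod M$.
\end{enumerate}
Condition 1 has probability at least $e^{-4h+o(h)}$, by \eqref{eq:run} and \eqref{eq:sums}. Condition 2 involves different register values, so it is independent of condition 1. By \eqref{eq:stirling} and a union bound over $O(KN)$ states of the words, it fails with probability $o(1)$. Given everything except $U$, condition 3 has probability $1/M$. These estimates are uniform in $j$. The events $E_j$ are disjoint, since on $E_j$ the word $w_j$ is the only one among $w_1,\dots,w_K$ that ever has sum $s_m$. Therefore
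\[
\P\Big(\bigcup_jE_j\Big)\ge e^{-(3+\ve)h+o(h)} .
\]

On $E_j$, the function $g$ vanishes before round $j$, because nothing is locked and $\Sigma(\bar w)\ne\bar s_0$. It vanishes during the first sweep of round $j$, by condition 3 and because $C_j=0$. During the first run, $g=\phi_{C_j}(w_j)$ climbs from $0$ to $B$. The next clock reset locks $j$ without changing $g$. Then $g=B+\bar\phi_{C_j-m}(\bar w)$ climbs to $B+\bar B$, where it remains until the end. By \eqref{eq:sums}, for large $h$,
\[
\frac{\hD_g^2}{\hV_g}\ge\frac{B+\bar B}{2N(1+1/h)}>(9-\ve)h .
\]
Now \eqref{eq:stack} gives $\Psi\big(\sqrt{(9-\ve)h}\big)\ge e^{-(2+\ve)h+o(h)}$. Since $\Psi$ is nonincreasing, $\liminf_{t\to\infty}t^{-2}\ln\Psi(t)\ge-(2+\ve)/(9-\ve)$. Let $\ve\to0$. \qed

\subsection{Exchangeable Pairs Do Not Suffice}\label{app:exch}
Let $n=2^d-1$, let the $X_k$ be independent uniform bits, and put $X_k'=1-X_k$. Enumerate $\mathbb F_2^d$ as $u_0,\dots,u_n$, and define $f(z)=i$ when $\sum_kz_k(u_k+u_{k-1})=u_i$. The vectors $u_k+u_{k-1}$ span $\mathbb F_2^d$, so $F_0=0$ with probability $1/(n+1)$. Step $k$ adds $u_k+u_{k-1}$ to the sum, so on this event $F_k=k$ for all $k$. Hence $\hD/\sqrt{\hV}=\sqrt n$ with probability at least $1/(n+1)$, and no universal subgaussian bound can hold.

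\end{document}
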